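# FAILURE OF SPAN METHODS ON AN ALMOST EVERYWHERE STRICTLY DIFFERENTIABLE FUNCTION, AND THE KAKEYA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A span method moves only along linear combinations of the subgradients it has computed. For every cube in $R^n$, $n\ge3$, we construct one coercive Lipschitz function, strictly differentiable almost everywhere, and one subgradient oracle, for which no span method approaches a stationary point from almost any starting point in the cube. We also give a span method which is globally convergent from almost every starting point when the singular set has Hausdorff dimension less than $(n+2)/2$, or less than $3$ in $R^3$. The assertion that dimension less than $n$ suffices for every $n\ge 3$ follows from the Kakeya maximal conjecture, and it implies the Kakeya conjecture for Minkowski dimension.

## §1. Introduction

The classical descent methods of nondifferentiable optimization, due to Wolfe [2], Lemaréchal [3] and Mifflin [4], move only along combinations of computed subgradients. Their convergence proofs use convexity or semismoothness. Zhang and Tian [1] assumed only strict differentiability almost everywhere, and replaced the line search by a search of an $n$-dimensional coordinate grid. Later methods for general functions also leave the span of the subgradients, by sampling a ball [5] or by perturbing the direction [6, 7]. Those which sample only a segment assume a stronger oracle [8] or a differentiable function [9].

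When the singular set has measure zero, one might expect a random starting point to make these precautions unnecessary. Results of this kind hold for particular methods on semialgebraic functions [10, 11]. We show that the expectation is false under the hypothesis of [1]. For $n\ge3$, a single function and a single oracle confine every span method, from almost every point of a prescribed cube, to a line containing no stationary point (Theorem 1). Function values, exact line searches, unlimited memory and random step lengths do not help. We then give a span method which converges from almost every starting point when the singular set has sufficiently small dimension, and we relate the admissible dimension to the Kakeya problem in both directions (Theorems 2 and 3). In $R^3$ the answer is sharp: dimension less than three suffices, and measure zero does not.

The closest negative result is that of Daniilidis and Drusvyatskiy [12]. It concerns the subgradient method, on functions whose singular sets have positive measure. The lower bounds in [13–16] concern deterministic methods with a finite budget and a fixed starting point, and there the function is chosen after the method. Our example has its own restrictions. Arithmetic is exact, the oracle may return any limiting gradient at a singular point, and the singular set is not claimed to be closed.

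Several tools are borrowed. The compression of lines goes back to Nikodym [17] and Davies [18]. Disjoint segments through the points of a set of positive measure were constructed in [20, 21]. The pyramids of Lemma 3 are standard for differential inclusions [22]. The projective transformation and the product argument for Kakeya sets appear in [23, 24]. The new task is to make the compressed, disjoint lines the gradient lines of one function, along which that gradient remains a subgradient, without losing strict differentiability almost everywhere.

We write $|E|$ for Lebesgue measure and $\dim E$ for Hausdorff dimension.

**Definition 1.1.** Let $f:R^n\to R$ be locally Lipschitz. A *limiting gradient* at $x$ is a limit of gradients $\nabla f(x_i)$ with $x_i\to x$. Their convex hull is the generalized gradient $\partial f(x)$, and $x$ is *stationary* if $0\in\partial f(x)$. We put
$$\partial_\varepsilon f(x)=\operatorname{co}\bigcup_{\|y-x\|\le\varepsilon}\partial f(y).$$
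The *singular set* $S(f)$ consists of the points where $f$ is not strictly differentiable.

The hypothesis of [1] is $|S(f)|=0$. We use the following facts from [26].

**Proposition.** *Let $f$ be locally Lipschitz.*

1. *The map $\partial f$ is locally bounded and upper semicontinuous, with compact convex values. Hence, if $0\notin\partial f(x)$, there is $c\in(0,1)$ such that $\|\xi\|>c$ for all $\xi\in\partial_{3c}f(x)$.*
2. *The set $\partial f(x)$ is unchanged if the gradients on a null set are ignored.*
3. *The set $\partial f(x)$ is a singleton exactly when $x\notin S(f)$. In particular, $S(f)$ is Borel.*

**Definition 1.2.** An *oracle* is a map $g$ with $g(x)\in\partial f(x)$ for all $x$. A *span method* started at $z_0=x_0$ generates points, including all trial points, such that
$$z_{k+1}\in x_0+\operatorname{span}\{g(z_0),\dots,g(z_k)\}. \tag{1.1}$$
The coefficients may depend on any information about $f$ and on random choices.

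**Definition 1.3.** A *Besicovitch set* is a compact set containing a unit segment in every direction. A *$\delta$-tube* is the $\delta$-neighbourhood of a unit segment. We say that the Kakeya estimate $K(n,\kappa)$ holds if for every $\gamma>0$ there is $\beta$ such that the following is true for all sufficiently small $\delta$ and all $\lambda\in(0,1]$. If at least $\lambda\delta^{1-n}$ $\delta$-tubes in the unit ball of $R^n$ have $\delta$-separated directions, and a measurable set $E$ fills at least the fraction $\lambda$ of each, then
$$|E|\ge\lambda^\beta\delta^{\,n-\kappa+\gamma}. \tag{1.2}$$

The maximal inequalities of Córdoba [27] and Wolff [28] give $K(n,(n+2)/2)$ for $n\ge2$. Wang and Zahl [29] proved $K(3,3)$. The Kakeya maximal conjecture implies $K(n,n)$. The preprint [31] announces full Hausdorff dimension for Besicovitch sets in $R^4$; since we need (1.2), we do not use it.

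## §2. Several Lemmas

Let $h_s(E)$ be the infimum of $\sum r_i^s$ over countable covers of $E$ by open balls of radii $r_i$. We call $E$ *$s$-negligible* if $h_s(E)=0$. Such a set has dimension at most $s$, and every set of dimension less than $s$ is $s$-negligible. In $R^m$, the $m$-negligible sets are the null sets.

We say that $N(m,s)$ holds if, for every nonempty open $D\subset R^m$ and every $r>0$, there is an $s$-negligible set $E\subset R^m$ such that each $x\in R^m$ admits a vector $q\in D$ with
$$x+tq\in E\qquad\text{for all }|t|\ge r .$$
Linear changes of coordinates do not affect this property.

**Lemma 1.** (1) *$N(m,m)$ holds for every $m\ge2$.*

(2) *If $R^n$ contains a Besicovitch set of dimension less than $s-1$, then $N(n,s)$ holds.*

*Proof.* (1) We use Csörnyei's form [19] of the theorem of Davies. For every measurable $A\subset R^2$, there is a Borel family of lines whose union has the same measure as $A$, and which contains, through each point of $A$, lines in a residual set of directions.

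Choose $p\in D\setminus\{0\}$, and coordinates in which $p\in R^2\times\{0\}$. Tile $R^2$ by closed squares $A$ of diameter less than $r\|p\|$, and apply the theorem to each square. The parts of the lines outside their own squares form a null set $E_0$. Each $x\in A$ lies on one of the lines of $A$ with a direction vector $q$ of length $\|p\|$, as close to $p$ as we wish. For $|t|\ge r$ we have $x+tq\notin A$, so $x+tq\in E_0$. Take $E=E_0\times R^{m-2}$.

(2) Let $F$ be the Besicovitch set. We may assume $e_1\in D$. For a closed interval $J$ with distinct rational endpoints, consider the slopes $\omega\in R^{n-1}$ for which some $a(\omega)$ satisfies
$$(\tau,\,a(\omega)+\tau\omega)\in F\qquad(\tau\in J).$$
These sets of slopes are closed and cover $R^{n-1}$. By Baire's theorem one of them contains a cube $W$, and $a$ is bounded on $W$. After an affine substitution in $\tau$, which changes $F$, $W$ and $a$, we may assume $J=[-1/r,1/r]$. After contracting the last $n-1$ coordinates, we may also assume $(1,a(\omega))\in D$ for all $\omega\in W$.

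Let $\Phi(\tau,y)=(1/\tau,y/\tau)$. For $x=(x_1,\omega)$ with $\omega\in W$, and for $|t|\ge r$,
$$x+t(1,a(\omega))=x_1e_1+\Phi\big(1/t,\ a(\omega)+\omega/t\big).$$
These points lie in $Re_1+\Phi(F\setminus\{\tau=0\})$, which has dimension at most $\dim F+1<s$. Countably many translates of $W$ cover $R^{n-1}$, and the corresponding translates of this set form $E$. ∎

**Lemma 2.** *Suppose that $N(m,s)$ holds. Let $A\subset R^m$ be bounded, let $D$ be nonempty and open, and let $0<r<T$, $\varepsilon>0$. Then there are a map $v:A\to D$, constant on each half-open cell of some cubical grid, and an open set $E$ with $h_s(E)<\varepsilon$, which contains the closure of*
$$\{x+tv(x):\ x\in A,\ r\le|t|\le T\}.$$

*Proof.* Enlarge the set given by $N(m,s)$ to an open set $E$ with $h_s(E)<\varepsilon$. The sets $\{x: x+tq\in E\text{ for }r\le|t|\le T\}$, $q\in D$, are open and cover $R^m$. By compactness, if the grid is fine enough, each closed cell meeting $A$ lies in one of them. Assign the corresponding $q$ to that cell. ∎

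**Lemma 3.** *For $n\ge2$ there is $\sigma_n\in(n-1,n)$ with the following property. Let $\Omega\subset R^n$ be bounded and open. Let $p$ be an interior point of a simplex with vertices $q_0,\dots,q_n$, with barycentric coordinates $\lambda_0,\dots,\lambda_n$. Then there are a Lipschitz function $w\ge0$ vanishing outside $\Omega$, and an open set $\Omega'\subset\Omega$ with $\Omega\setminus\Omega'$ $\sigma_n$-negligible, on which $p+\nabla w$ is locally constant with values among the $q_i$. The value $q_i$ is taken on a subset of $\Omega'$ of measure $\lambda_i|\Omega|$.*

*Proof.* The function
$$w_0(x)=\max\{0,\ \min_i(1+\langle q_i-p,x\rangle)\}$$
is positive exactly on an open simplex $\Delta$. In $\Delta$, off finitely many hyperplanes, its gradient is one of the vectors $q_i-p$. Suppose that disjoint copies $c_k+\rho_k\Delta\subset\Omega$, $\rho_k>0$, fill $\Omega$ up to a $\sigma_n$-negligible set. Then we take $w(x)=\sup_k\rho_kw_0((x-c_k)/\rho_k)$. The assertion about measures follows from $\int\nabla w=0$ and the uniqueness of barycentric coordinates.

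To find the copies, we may assume by an affine change that $\Delta=\{x:x_i>0,\ \sum x_i<1\}$. Up to countably many hyperplanes, a bounded open set is the disjoint union of its maximal open dyadic cubes. The polytope $(0,1)^n\setminus\overline\Delta$ has $O(2^{k(n-1)})$ such cubes of side $2^{-k}$, since their parents meet its boundary. Their sides $l_i$ satisfy $\sum l_i^n=1-1/n!$. Hence $\vartheta=\sum l_i^{\sigma_n}<1$ for some $\sigma_n\in(n-1,n)$.

Place the corner copy of $\Delta$ in each maximal cube of $\Omega$, divide the rest of that cube into maximal cubes, and repeat. A point which is never covered lies on one of countably many hyperplanes, or in a cube of every generation. Within an initial cube of side $l$, the $\sigma_n$-th powers of the sides in generation $j$ sum to $\vartheta^jl^{\sigma_n}$, which tends to zero. ∎

For any $q\ne p$ and $\lambda\in(0,1)$, we can apply Lemma 3 with
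$$q_0=q,\qquad\lambda_0=\lambda,\qquad\|q_i-p\|\le\frac{2\lambda}{1-\lambda}\|q-p\|\quad(i\ge1). \tag{2.1}$$
Indeed, take for $q_1,\dots,q_n$ the vertices of a small $(n-1)$-simplex orthogonal to $q-p$ and centred at $p-\lambda(q-p)/(1-\lambda)$.

We now fix the function to be perturbed. Put
$$b_1=2e_1+e_2,\qquad b_2=-e_1-e_2,\qquad b_i=e_i\ \ (i\ge3),\qquad \varphi_0(x)=\sum_{i=1}^n|\langle b_i,x\rangle| .$$
This is a norm. On $P=\{x:\langle b_i,x\rangle>10\text{ for all }i\}$ its gradient is $\bar p=(1,0,1,\dots,1)$. Let $D_0$ be the open ball of radius $1/10$ about $\bar p$. Every vector within $1/5$ of $\bar p$ has length between $1/2$ and $n$.

Fix an open cube $Q$ with $\overline Q\subset P$, and a number $s\in[\sigma_n,n]$ for which $N(n,s)$ holds. By Lemma 1, $s=n$ is always allowed. From now on "negligible" means $s$-negligible. Hyperplanes and spheres are negligible.

A *step field* is a locally constant vector field with finitely many values, defined on an open set $O\subset Q$ with $Q\setminus O$ negligible. Let $A_1,A_2\subset Q$ be disjoint closed cubes. A measurable field $u$ *separates* them with parameters $(T,\varepsilon)$ if there are measurable sets $A_i'\subset A_i$ with $|A_1\setminus A_1'|+|A_2\setminus A_2'|<\varepsilon$, such that the two sets
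$$\{x+tu(x):\ x\in A_i',\ |t|\le T\},\qquad i=1,2,$$
are at positive distance. This property is open in $L^1(Q;R^n)$, because fields close in $L^1$ are uniformly close outside a set of small measure.

**Lemma 4.** *Let $n\ge3$, let $u$ be a step field with values in $D_0$, and let $T,\varepsilon,\eta>0$. Then some step field $u'$ with $\|u'-u\|<\eta$ separates $A_1,A_2$ with parameters $(T,\varepsilon)$.*

*Proof.* We may assume $\eta<1/10$ and $T>2\operatorname{diam}Q$. Then $x+tq\notin Q$ when $x\in Q$ and $|t|>T$, for every vector $q$ used below.

We first change $u$ on $A_2$. For each value $p$, apply Lemma 2, using $N(n,n)$, to $\{x\in A_2:u(x)=p\}$. Take $D$ to be the open $\eta$-ball about $p$, and $r<\operatorname{dist}(A_1,A_2)/n$. We obtain $u'$ on $A_2$, and we can arrange that the union $E$ of the resulting open sets has measure less than $\varepsilon/2$. Put $A_1'=A_1\setminus E$.

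For each of the finitely many values $q$ of $u'$ on $A_2$, let $C_q\subset A_2$ be the set where it is taken, and let $\pi_q$ be the orthogonal projection onto $q^\perp$. The set $\overline{C_q}+Rq$ misses $A_1'$. Thus $\pi_qA_1'$ and $\pi_q\overline{C_q}$ are disjoint compact sets.

Next we change the field on $A_1$, once for each $q$. Since $n-1\ge2$, the property $N(n-1,n-1)$ holds in $q^\perp$. For each current value $p$ on $A_1$, apply Lemma 2 to $\pi_qA_1$, with $D$ a small ball about $\pi_qp$. Where the field has the value $p$, replace it by
$$p+v(\pi_qx)-\pi_qp .$$
This is again a step field. Choose the union $E_q\subset q^\perp$ of the resulting open sets so small that the measures $|A_2\cap\pi_q^{-1}E_q|$, summed over all $q$, are less than $\varepsilon/2$.

Project the segments issuing from $A_1'$ onto $q^\perp$. If $r$ is small, their parts with $|t|<r$ are at positive distance from $\pi_q\overline{C_q}$. Their remaining parts lie in a compact subset of $E_q$. Hence the segments are at positive distance from $(C_q\setminus\pi_q^{-1}E_q)+Rq$.

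Make each change so small that the distances already obtained stay positive and the total change is less than $\eta$. Take $A_2'=\bigcup_q(C_q\setminus\pi_q^{-1}E_q)$, leave $u$ unchanged outside $A_1\cup A_2$, and discard the negligible set where $u'$ is undefined. ∎

For $x\in R^n$ and $p\in D_0$, let $[x,p]$ denote the line $x+Rp$ together with the vector $p$. Identifying $[x,p]$ with $(\pi_px,p)$ makes these pairs a locally compact metric space $X$. For $U\subset X$, put
$$U(y)=\{p:[y,p]\in U\}.$$

Call a Lipschitz function $\varphi$ *admissible* if $\varphi=\varphi_0$ outside $Q$, and its gradient in $Q$ is a step field with values in $D_0$. Let $\Omega_p$ be the open set where this field equals $p$. The gradient lines of $\varphi$ give a compact set
$$\Lambda_\varphi=\bigcup_p\{[x,p]:x\in\overline{\Omega_p}\}\subset X .$$
A *configuration* $(\varphi,U,V)$ consists of an admissible function, an open set $U\supset\Lambda_\varphi$ with compact closure in $X$, and an open set $V\subset L^1(Q;R^n)$ containing $\nabla\varphi$. A configuration $(\varphi',U',V')$ *refines* it if $\overline{U'}\subset U$ and $\overline{V'}\subset V$.

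**Lemma 5.** *Let $k$ be a positive integer. Every configuration has a refinement satisfying any prescribed one of the following conditions.*

(a) *There is a set $E$ with $h_s(E)<1/k$ such that, for $\|y\|\le k$ and $y\notin E$, the set $U'(y)$ is empty if $y\notin Q$ and has diameter at most $1/k$ if $y\in Q$.*

(b) *For all $u\in V'$, $y\in\overline Q$ and $p\in U'(y)$, the set*
$$\{x\in Q:\ \|x-y\|<1/k,\ \|u(x)-p\|<1/k\}$$
*has positive measure.*

(c) *(For $n\ge3$.) Every $u\in V'$ separates two given disjoint closed cubes $A_1,A_2\subset Q$ with parameters $(k,2^{-k})$.*

*Proof.* Each condition survives when $U'$ and $V'$ shrink. It is therefore enough to obtain $U'\subset U$ and $V'\subset V$.

(a) The set $Z=\overline Q\setminus\bigcup_p\Omega_p$ is compact and negligible, and it contains the boundary of $Q$. Choose an open $E_0\supset Z$ with $h_s(E_0)<1/(2k)$. Choose $r$ so that all points within $nr$ of $Z$ lie in $E_0$. Choose $T>r$ so that $\|x+tq\|>k$ for $x\in\overline Q$, $q\in D_0$, $|t|>T$. Finally, choose $\rho<1/(2k)$ so small that $[x,q]\in U$ whenever $x\in\overline{\Omega_p}$ and $\|q-p\|\le\rho$, and that $V$ contains every field uniformly within $\rho$ of $\nabla\varphi$.

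For each $p$, take $n+1$ small open balls inside the open $\rho$-ball about $p$, such that any choice of one point from each gives a simplex with $p$ in its interior. Apply Lemma 2 to $\Omega_p$ and each of these balls. We obtain maps $v_{p,0},\dots,v_{p,n}$, and we can arrange that the union $E_1$ of all the resulting open sets has $h_s(E_1)<1/(2k)$. The grids cut $\Omega_p$ into finitely many open pieces on which these maps are constant. On each piece, add to $\varphi$ the function of Lemma 3 with $q_i=v_{p,i}$.

The result $\varphi'$ is admissible, and $\nabla\varphi'\in V$. Every element of $\Lambda_{\varphi'}$ has the form $[x,q]$, where for some $p$
$$x\in\overline{\Omega_p},\qquad\|q-p\|<\rho,\qquad x+tq\in E_1\quad(r\le|t|\le T).$$
In particular $\Lambda_{\varphi'}\subset U$.

Let $E=E_0\cup E_1$ and $F=\{\|y\|\le k\}\setminus E$. If a point $y=x+tq$ of such a line lies in $F$, then $|t|<r$. Since $y\notin E_0$, the segment from $x$ to $y$ misses $Z$, and so it lies in $\Omega_p$. Consequently $\Lambda_{\varphi'}$ misses
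$$\Gamma=\{[y,q]:y\in F\setminus Q\}\ \cup\ \{[y,q]:y\in F\cap Q,\ \|q-\nabla\varphi(y)\|\ge\rho\}.$$
The sets $F\setminus Q$ and $F\cap Q$ are compact, and $\nabla\varphi$ is continuous on the latter. Hence $\Gamma$ is closed in $X$. Take $U'=U\setminus\Gamma$.

(b) Cover the compact set $\{(y,p):y\in\overline Q,\ [y,p]\in\Lambda_\varphi\}$ by finitely many open balls of radius $1/(4k)$, centred at points $(y_i,p_i)$ of the set. By compactness, there is an open $U'$ with $\Lambda_\varphi\subset U'\subset U$ such that these balls also cover $\{(y,p):y\in\overline Q,\ [y,p]\in U'\}$.

The union of the sets $\Omega_p$ is dense in $\overline Q$. We can therefore choose arbitrarily small disjoint open balls $B_i$, each contained in one $\Omega_p$ and lying within $1/(4k)$ of $y_i$, such that $[x,p_i]\in U'$ for all $x\in\overline{B_i}$. If $p\ne p_i$, add to $\varphi$ the function of Lemma 3 on $B_i$, using (2.1) with $q=p_i$. Take $\lambda$ so small that the other vertices $q_l$ also satisfy $[x,q_l]\in U'$ for $x\in\overline{B_i}$.

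Then $\Lambda_{\varphi'}\subset U'$, and $\nabla\varphi'\in V$ if the balls are small enough. Moreover, $\nabla\varphi'=p_i$ on a subset of $B_i$ of positive measure. Every field in a sufficiently small neighbourhood $V'$ of $\nabla\varphi'$ is thus within $1/(4k)$ of $p_i$ on a subset of $B_i$ of positive measure, for all $i$. This gives (b).

(c) Fix $\lambda\in(0,1)$ with $(1-\lambda)|Q|<2^{-k-1}$. Apply Lemma 4 to $\nabla\varphi$, with parameters $(k,2^{-k-1})$ and a small $\eta$. On each of the finitely many open sets where $(\nabla\varphi,u')=(p,q)$ with $q\ne p$, add the function of Lemma 3, using (2.1). Then $\nabla\varphi'=u'$ outside a set of measure at most $(1-\lambda)|Q|$. Thus $\nabla\varphi'$ separates the cubes with parameters $(k,2^{-k})$, and so does every nearby field. Also $\|\nabla\varphi'-\nabla\varphi\|\le2\eta/(1-\lambda)$. For small $\eta$ we therefore have $\Lambda_{\varphi'}\subset U$ and $\nabla\varphi'\in V$. ∎

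The last lemma serves the convergence theorem. Its proof combines two standard arguments [30, 23].

**Lemma 6.** *Suppose that $K(n,\kappa)$ holds, and let $E\subset R^n$ be Borel with $\dim E<\kappa$. Then the union of all lines which meet $E$ in positive length has measure zero.*

*Proof.* We first show that the directions of these lines form a null set. Suppose not. After a countable decomposition and a translation, we may assume that $E$ lies in the ball of radius $1/4$ about $0$, and that for some $c>0$ the directions of the lines meeting $E$ in length greater than $c$ have positive outer measure.

Fix $\alpha\in(\dim E,\kappa)$ and a large $k_0$. Cover $E$ by balls of radii $2^{-k}$, $k\ge k_0$, using at most $2^{k\alpha}$ balls of radius $2^{-k}$. Let $E_k$ be the union of the latter. Since $\sum_{k\ge k_0}k^{-2}<1$, each of our lines meets some $E_k$ in length at least $ck^{-2}$. For some $k$, this happens for a set of directions of outer measure at least $c_1k^{-2}$. Here and below the constants do not depend on $k_0$.

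Put $\delta=2^{-k}$, and select a maximal $\delta$-separated set of these directions. On each selected line take the unit segment centred at the point nearest to $0$. We obtain at least $c_2k^{-2}\delta^{1-n}$ tubes in the unit ball. The $\delta$-neighbourhood of $E_k$ fills at least the fraction $c_2k^{-2}$ of each, and has measure $O(\delta^{n-\alpha})$. For $\gamma<\kappa-\alpha$ and large $k_0$, this contradicts (1.2).

Now let $Y$ be the union of those lines which meet $E$ in positive length and are not orthogonal to $e_1$. It is the projection of a Borel set, hence measurable. For fixed $a\in R$, the map
$$(x_1,x')\mapsto\Big(\frac1{x_1-a},\ \frac{x'}{x_1-a}\Big)$$
is a diffeomorphism off the hyperplane $x_1=a$. It preserves dimension, and it sends a line crossing that hyperplane at $(a,\omega)$ into a line of direction $(1,\omega)$. Apply the first part to the image of $E$. It follows that the section $Y\cap\{x_1=a\}$ is null, and so $|Y|=0$ by Fubini's theorem. The other coordinate axes are treated in the same way. ∎

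## §3. The Function and the Failure of Span Methods

**Theorem 1.** *Let $n\ge2$, and let $Q\subset R^n$ be any open cube. Let $s=n$, or more generally let $s\in[\sigma_n,n]$ be such that $N(n,s)$ holds. Then there is a coercive Lipschitz function $f$ on $R^n$, with exactly one stationary point, which has the following properties.*

(1) *$S(f)$ is $s$-negligible. In particular, $f$ is strictly differentiable almost everywhere.*

(2) *Every $x\in Q$ lies on a line $x+Rp$ such that, at every point $y$ of this line, $p$ is a limiting gradient and*
$$\|\xi\|>1/3\qquad\text{for all }\xi\in\partial_1f(y). \tag{3.1}$$

(3) *If $n\ge3$, there are a Borel oracle $g$, returning only limiting gradients, and a set $M$ of full measure in $Q$, such that every span method started at any $x_0\in M$ generates only points of one line as in (2). None of these points, and none of their accumulation points, is stationary.*

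*Proof.* The region $P$ is a translate of an open cone, so after a translation we may assume $\overline Q\subset P$.

(i) *The lines.* Begin with a configuration $(\varphi_0,U_0,V_0)$ in which every line of $U_0$ meets $P$. List the conditions of Lemma 5 for all $k$, using in (c) all pairs of disjoint closed cubes in $Q$ with rational vertices. Omit (c) if $n=2$. The list is countable, so successive refinements $(\varphi_j,U_j,V_j)$ meet every condition on it. Put
$$\Lambda=\bigcap_jU_j=\bigcap_j\overline{U_j}.$$
This set is compact, and therefore the union $L$ of its lines is closed.

Consider the points $y$ with $\|y\|\le k$ for which either $y\in L\setminus Q$, or $y\in Q$ and $\operatorname{diam}\Lambda(y)>1/k$. These sets increase with $k$, and by (a) the $k$-th has $h_s<1/k$. So all of them are negligible. It follows that $L\setminus Q$ is negligible, and that $\Lambda(y)$ has at most one element outside a negligible subset of $Q$.

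For almost every $x\in Q$ we have $[x,\nabla\varphi_j(x)]\in U_j$ for all $j$. Every accumulation point of the sequence $\nabla\varphi_j(x)$ then lies in $\Lambda(x)$. Thus $\Lambda(x)$ is nonempty for almost every $x\in Q$, and by compactness for every $x\in\overline Q$. We conclude that
$$\Lambda(x)=\{u(x)\}\qquad(x\in G)$$
on a set $G\subset Q$ with negligible complement in $Q$. The field $u$ is continuous on $G$ because $\Lambda$ is compact. Also $\nabla\varphi_j\to u$ almost everywhere and in $L^1(Q;R^n)$, so $u\in V_j$ for all $j$.

(ii) *The function inside $Q$.* The functions $\varphi_j$ have a common Lipschitz constant and equal $\varphi_0$ outside $Q$. A subsequence converges uniformly to a Lipschitz function $\varphi\ge\varphi_0$, with $\nabla\varphi=u$ almost everywhere in $Q$. By the Proposition and the continuity of $u$, we have $\partial\varphi(x)=\{u(x)\}$ for $x\in G$. By (b), every $p\in\Lambda(y)$ with $y\in Q$ is a limiting gradient of $\varphi$ at $y$.

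(iii) *The function outside $Q$.* Choose a sequence $(y_k,p_k)$, $k\ge1$, in the set $\{(y,p):y\notin Q,\ p\in\Lambda(y)\}$, having every element of this set as an accumulation point. The set $L\setminus Q$ is closed and null. We can therefore choose successively disjoint closed balls $B_k$, lying within $1/k$ of $y_k$, which miss $\overline Q$, $L$ and the hyperplanes $\langle b_i,x\rangle=0$.

On $B_k$ the gradient of $\varphi_0$ is a constant $c_k$. If $c_k=p_k$, put $w_k=0$. Otherwise let $w_k$ be given by Lemma 3 on the interior of $B_k$, with $p=c_k$ and $q_0=p_k$. By (2.1), the other vertices can be taken within $1/10$ of $c_k$. Define
$$f=\varphi+\sum_kw_k .$$
The $w_k$ are nonnegative, with disjoint supports and a common Lipschitz constant. Hence $f$ is Lipschitz, and it is coercive because $f\ge\varphi_0$.

The balls accumulate only on $L\setminus Q$. So, outside $Q$, the function $f$ is locally affine off a negligible set. Together with (ii) this proves (1). Since $\nabla f=p_k$ on a nonempty open part of $B_k$, we also obtain:
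$$\text{every }p\in\Lambda(y)\text{ is a limiting gradient of }f\text{ at }y,\qquad y\in R^n. \tag{3.2}$$

(iv) *Stationary points.* For $p\in D_0$ we have $\langle b_1,p\rangle>0>\langle b_2,p\rangle$. Since every line of $\Lambda$ meets $P$,
$$\max\{\langle b_1,y\rangle,\langle b_2,y\rangle\}>10\qquad(y\in L). \tag{3.3}$$
Put $a_1=e_1-e_2$ and $a_2=e_1-2e_2$. Then $\langle a_i,b_j\rangle=\delta_{ij}$ and $\langle a_i,\bar p\rangle=1$. The vectors $a_i$ and $b_i$ have length at most $\sqrt5$.

At almost every $x$, the gradient $\nabla f(x)$ is within $1/10$ of either $\bar p$ or $\nabla\varphi_0(x)$. On the half-space $\langle b_i,x\rangle>0$ we have $\langle a_i,\nabla\varphi_0(x)\rangle=1$ almost everywhere. Therefore, for $i=1,2$,
$$\langle a_i,\xi\rangle\ge1-\frac{\sqrt5}{10}>\frac34\qquad\text{if }\langle b_i,x\rangle>0,\ \xi\in\partial f(x). \tag{3.4}$$
By (3.3), the closed unit ball about any $y\in L$ lies in one of these two half-spaces. Since $3/(4\sqrt5)>1/3$, we obtain (3.1). With (3.2) this proves (2).

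By (3.4), neither half-space contains a stationary point. Near any point outside both, $f=\varphi_0$, because all changes were made within distance $1$ of $L$. Hence the origin is the only stationary point.

(v) *The oracle.* Let $n\ge3$. For each pair $A_1,A_2$ on our list and each $k$, the field $u$ separates the pair with parameters $(k,2^{-k})$. By the Borel–Cantelli lemma, almost every point of $A_i$ belongs to the corresponding set $A_i'$ for all large $k$. Remove the exceptional null sets, for all pairs, from $G$. The remaining set contains a set $M=\bigcup_jM_j$ of full measure in $Q$, with each $M_j$ compact.

Any two distinct points of $M$ lie respectively in the two cubes of some pair. Letting $k\to\infty$, we see that the lines
$$\ell_x=x+Ru(x),\qquad x\in M,$$
are pairwise disjoint. We may therefore define $g(y)=u(x)$ for $y\in\ell_x$. By (3.2) this is a limiting gradient. It is continuous on each of the closed sets $\bigcup_{x\in M_j}\ell_x$, being bounded with closed graph there. At all other points let $g$ be the lexicographically least limiting gradient. Limiting gradients form a bounded set-valued map with closed graph, so $g$ is Borel.

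If $x_0\in M$, then $g=u(x_0)$ along the whole of $\ell_{x_0}$. By (1.1) and induction, every generated point lies on this closed line. This proves (3). ∎

## §4. The Algorithm and its Global Convergence

The following method uses the descent scheme of [25, 1]. Its grid has only two dimensions, and lies in the triangle formed by the starting point and the trial segment. We write $\operatorname{Nr}(C)$ for the point of least norm in a compact convex set $C$.

**Algorithm.**

Data: $x_0\in R^n$ and an oracle $g$.

Step 0: Put $i=0$ and $\varepsilon=1$.

Step 1: Put $\xi=g(x_i)$.

Step 2: If $\|\xi\|\le\varepsilon$, halve $\varepsilon$ and return to Step 1. Otherwise put $d=-\xi/\|\xi\|$.

Step 3: If
$$f(x_i+\varepsilon d)-f(x_i)\le-\varepsilon\|\xi\|/4, \tag{4.1}$$
put $x_{i+1}=x_i+\varepsilon d$, increase $i$ by one, reset $\varepsilon=1$, and return to Step 1.

Step 4: Put $\mu_0=\varepsilon/(2\varepsilon+2\|x_i-x_0\|)$ and
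$$y(\tau,\mu)=\mu x_0+(1-\mu)(x_i+\tau\varepsilon d).$$
For $N=1,2,4,\dots$, examine the points $y=y(j/N,\ l\mu_0/N)$, $0\le j,l\le N$, until one satisfies
$$\langle g(y),\xi\rangle<\|\xi\|^2/2. \tag{4.2}$$

Step 5: Replace $\xi$ by $\operatorname{Nr}(\operatorname{co}\{\xi,g(y)\})$ and return to Step 2.

This is a deterministic span method. The points of Step 4 lie within $2\varepsilon$ of $x_i$, so $\xi\in\partial_{2\varepsilon}f(x_i)$ whenever Step 2 is entered.

**Theorem 2.** *Let $f$ be locally Lipschitz and let $g$ be any oracle. Suppose that no line through $x_0$ meets $S(f)$ in positive length.*

(1) *If the algorithm produces only finitely many iterates $x_i$, the last one is stationary.*

(2) *If it produces infinitely many, all their accumulation points are stationary.*

*Proof.* (i) *Step 4 ends.* For all but at most one $\tau$, the map $\mu\mapsto y(\tau,\mu)$ parametrizes a line through $x_0$. By the hypothesis and Fubini's theorem, for almost every $\mu\in(0,\mu_0)$ we have $y(\tau,\mu)\notin S(f)$ for almost every $\tau$. Take such a $\mu$ sufficiently small. Since (4.1) fails, continuity gives
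$$(1-\mu)\varepsilon\int_0^1\langle\nabla f(y(\tau,\mu)),d\rangle\,d\tau=f(y(1,\mu))-f(y(0,\mu))>-(1-\mu)\varepsilon\|\xi\|/4 .$$
Thus some point $y=y(\tau,\mu)\notin S(f)$ has $\langle\nabla f(y),\xi\rangle<\|\xi\|^2/4$. As $\partial f(y)$ is a singleton, upper semicontinuity gives (4.2) throughout a neighbourhood of $y$. The grid eventually meets this neighbourhood.

(ii) *For fixed $i$ and $\varepsilon$, Step 5 is executed finitely often.* Let $C$ bound the subgradients within distance $2$ of $x_i$, and put $\lambda=\|\xi\|^2/(8C^2)$. By (4.2),
$$\|\xi+\lambda(g(y)-\xi)\|^2\le\|\xi\|^2-\lambda\|\xi\|^2+4C^2\lambda^2=\|\xi\|^2-\frac{\|\xi\|^4}{16C^2}.$$
Each execution therefore lowers $\|\xi\|^2$ by at least $\varepsilon^4/(16C^2)$.

(iii) Let $\hat x$ be nonstationary, and take $c$ from the Proposition. Suppose $\|x_i-\hat x\|\le c$. Whenever $\varepsilon\le c$, we have $\xi\in\partial_{3c}f(\hat x)$, so $\|\xi\|>\varepsilon$ and no halving occurs. By (i) and (ii), a next iterate is produced, with $\|\xi\|>\varepsilon>c/2$. Hence
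$$f(x_{i+1})\le f(x_i)-c^2/16 .$$
Taking $\hat x=x_i$ proves (1). If $\hat x$ were an accumulation point, this decrease would occur infinitely often, although the monotone sequence $f(x_i)$ would converge to $f(\hat x)$. This proves (2). ∎

For $n\ge3$, let $(G_n)$ denote the following assertion.

> There is a span method in $R^n$ such that, for every coercive locally Lipschitz $f$ with $\dim S(f)<n$, every Borel oracle and almost every starting point, the closure of the generated points contains a stationary point.

For a randomized method we require this only with positive probability.

**Theorem 3.** (1) *Let $n\ge2$, let $K(n,\kappa)$ hold, and let $f$ be locally Lipschitz with $\dim S(f)<\kappa$. Then the conclusions of Theorem 2 hold for almost every $x_0$ and every oracle. In particular, they do so if $\dim S(f)<(n+2)/2$, or if $n=3$ and $\dim S(f)<3$.*

(2) *For $n\ge3$, the Kakeya maximal conjecture in $R^n$ implies $(G_n)$. Conversely, if $(G_n)$ holds for all $n\ge3$, then every Besicovitch set in every $R^m$ has Minkowski dimension $m$.*

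*Proof.* Part (1) follows from Lemma 6 and Theorem 2. If $f$ is coercive, the iterates are bounded, because their values decrease. Thus $K(n,n)$ implies $(G_n)$.

For the converse, suppose that a Besicovitch set $F\subset R^m$ has lower Minkowski dimension $m-\gamma$, with $\gamma>0$. The product $F^k$ is a Besicovitch set in $R^n$, where $n=mk$. Taking products of covers at the same scale gives $\dim F^k\le n-k\gamma$. Choose $k\ge3$ with $k\gamma>1$. By Lemma 1, $N(n,s)$ holds for some $s\in[\sigma_n,n)$. Theorem 1 then gives a coercive Lipschitz function with $\dim S(f)\le s<n$, and a Borel oracle, for which every span method fails from almost every point of a cube. This contradicts $(G_n)$. ∎

Thus $(G_3)$ is true, and by Theorem 1 it becomes false if "$\dim S(f)<3$" is weakened to "$|S(f)|=0$". We do not decide $(G_n)$ for $n\ge4$.

## §5. Examples

The following examples describe the reach of Theorem 1 for $n\ge3$.

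**Example 1.** Condition (1.1) holds for the subgradient method, for momentum methods started at rest, and for conjugate subgradient and Euclidean proximal bundle methods. It holds for BFGS started from a multiple of the identity, as long as the updates are defined, since the range of every correction lies in the span of the computed subgradients. Theorem 1 applies to all these methods, with any line search or random step rule.

**Example 2.** Suppose that a deterministic method computes its next point from the previous points, values and subgradients, by a rule which commutes with all isometries of $R^n$. If the previous points lie in the affine space in (1.1), reflection in that space leaves the data unchanged. It must therefore fix the next point. By induction the method is a span method. Hence no such coordinate-free method finds a stationary point, even in the limit and from almost every starting point, for all coercive functions and all oracles allowed in [1].

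**Example 3.** Suppose that a method may also move freely in a fixed subspace $W$ of dimension at most $n-3$. For instance, it may search a grid in $n-3$ of the coordinates. Take $f$, $g$ and $M$ from Theorem 1 on $W^\perp$, and put
$$\tilde f(x'+x'')=f(x')+\sqrt{1+\|x''\|^2},\qquad x'\in W^\perp,\ x''\in W .$$
This function is coercive, Lipschitz and strictly differentiable almost everywhere. Use the oracle whose component in $W^\perp$ is $g(x')$. If $x_0'\in M$, the projections of all generated points onto $W^\perp$ stay on $\ell_{x_0'}$, and no stationary point is approached. The grid of [1] therefore cannot be restricted to $n-3$ fixed coordinate directions, even when all computed subgradient directions are added.
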